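# Requirement-sensitive approximation of *k*-service assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**
In $k$-Service Assignment ($k$-SA), the profit $p(c)$ of a client $c$ is collected only if $\kappa(c)\le k$ neighboring servers each reserve capacity for its entire demand. The known approximation ratios depend on the largest requirement $k$. We ask whether every client can be charged for its own requirement instead. For a nondecreasing function $f\ge 1$, an *$f$-approximation* is an algorithm whose expected profit is at least $\sum_c p(c)/f(\kappa(c))$, summed over the clients of any feasible solution. We show that, up to an absolute constant factor, the achievable functions are those satisfying the Kraft-type inequality $\sum_{\kappa\le k}1/f(\kappa)\le 1$.

If this sum exceeds a large constant, then $f$-approximation is NP-hard, and it takes $\Omega(\log n)$ rounds in the LOCAL model even with shared randomness. If the sum is below a small constant, there is a randomized $f$-approximation that runs in polynomial time, or in $O(k\log^3(\Delta W)+\log n)$ CONGEST rounds. Here $\Delta$ is the maximum degree and $W\le n^{O(1)}$ bounds the input numbers. Shared randomness removes the $\log n$ term. Without it, every $o(\log n)$-round $f$-approximation has $f(1)\ln(2f(k))\ge k/4$. A constant guarantee for requirement 1 then forces an exponential loss for requirement $k$.

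The lower bounds use demands that fill a server. A linear $f$ is achievable if demands are at most a fixed fraction $r<1$ of the capacities, or with resource augmentation.

## 1 Introduction

We study the $k$-Service Assignment problem ($k$-SA) of Halldórsson, Köhler and Rawitz [13]. Each client $c$ of a network wants to place a demand $d(c)$ on each of $\kappa(c)\le k$ adjacent servers, for instance to keep $\kappa(c)$ backups of a file. It pays $p(c)$ if all copies are placed, and nothing otherwise. Servers have capacities, and the total payment is to be maximized. An instance is *$r$-restricted* if no demand exceeds an $r$-fraction of an adjacent capacity.

Three ratios are obtained in [13]. For $r$-restricted instances they are $\frac{k+1-r}{1-r}$, and $k+1$ if capacities may be exceeded by a factor of $1+r$. For general instances the ratio is $(k+1)^2$. Each has a distributed version that loses a further constant factor and takes $O(k^2\log^3 n)$ rounds.

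All three are governed by the most demanding client. One client of requirement $k$ can make the greedy algorithm of [13] discard $k$ clients of requirement 1 and almost the same profit. The distributed algorithm for general instances does replace $k$ by a local quantity, but this quantity is the largest requirement among a client's *competitors*. It would be preferable to lose a factor on $c$ that depends on $\kappa(c)$ alone. For hypergraph matching, where demands are equal, this is possible with the factor $\kappa(c)$ [1]. We determine how far the guarantees of [13] can be improved in this direction.

**Our results** Call a nondecreasing function $f:\{1,\dots,k\}\to[1,\infty)$ a *profile*, and let
$$K(f)\triangleq\sum_{\kappa=1}^{k}\frac1{f(\kappa)} .$$
An $f$-approximation must earn, in expectation, the optimum of the instance in which each profit is divided by $f(\kappa(c))$. A constant profile is an ordinary approximation ratio.

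We prove that if $K(f)$ exceeds an absolute constant, then there is no randomized polynomial-time $f$-approximation unless NP = RP (Theorem 6). Under the same condition, and with no complexity assumption, every distributed $f$-approximation needs $\Omega(\log n)$ rounds. This holds even with unbounded messages, unbounded computation and shared randomness (Theorem 8). Conversely, if $K(f)\le 1/512$, then an $f$-approximation exists that runs in randomized polynomial time, and in $O(k\log^3(\Delta W))$ CONGEST rounds with shared randomness (Theorem 13). So in both models the best guarantee of the form $\lambda\kappa$ has $\lambda=\Theta(\log k)$. A fixed multiple of $\kappa\log^2(2\kappa)$ is achievable for all $k$, and no fixed multiple of $\kappa\log(2\kappa)$ is.

The algorithm makes a single global random choice, which can be simulated with private randomness in $O(\log n)$ additional rounds. We show that these rounds are necessary. With private randomness, $\Omega(\log n)$ rounds are needed whenever $f(1)\ln(2f(k))<k/4$ (Theorem 10). For large $k$ this excludes every fixed polynomial profile. The trade-off is tight up to a constant factor in the exponent (Corollary 14).

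The hard instances contain clients whose demand equals the capacity of a server. Some such feature is needed. In the two $r$-restricted settings of [13], the ratios remain valid up to a constant factor when $k$ is replaced by $\kappa(c)$ (Theorem 15). Our bounds do not cover algorithms that combine polylogarithmically many rounds with superpolynomial local computation.

**Related work** If every client has exactly $\kappa(c)$ neighbors, then $k$-SA is hypergraph demand matching. Parekh [22] gave a $2k$-approximation for this problem, and Pan and Goemans [21] gave bicriteria algorithms. The hardness of its special case $k$-Set Packing was raised from $\Omega(k/\log k)$ [15] to $\Omega(k)$ by Lee, Svensson and Thiery [17], and to the tight $(1/4-o(1))k$ by Hajiaghayi and Mittal [12]. These results settle constant profiles in the centralized setting. They do not exclude $f(\kappa)=\kappa$.

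Guarantees that depend on the size of each edge go back to a conjecture of Füredi, Kahn and Seymour [9]. In our terms, it proposes the profile $\kappa-1+1/\kappa$ for hypergraph matching, relative to the fractional optimum. Profiles of the form $\kappa+O(1)$ were obtained in [1, 4, 6], and Anegg, Angelidakis and Zenklusen [1] achieved $\kappa$ also for $b$-matchings. We are not aware of earlier work on such guarantees with unequal demands. Observation 1 shows that no linear profile survives in that setting.

Balliu et al. [3] constructed a locally checkable problem for which shared randomness reduces the round complexity. Theorems 10 and 13 give such a separation for an approximation guarantee.

Several of our techniques have precedents. The layered reduction is in the spirit of multilayered PCPs [7], and encoding labels by shared servers follows [15, 17]. Theorem 8 uses high-girth indistinguishability, as in [18]. Theorem 10 is related to the expander argument of Göös and Suomela [11] and to the interpolation argument of Gamarnik and Sudan [10]. The tools of Section 5 are adaptations of known ones, namely multiplicative weights for packing programs [16, 24], rounding with alterations [5], and clustering by random shifts [20]. The main contributions are the lower bounds and the resulting characterization.

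**Paper organization** Section 2 fixes the notation and the models. Section 3 presents the hard instances and the centralized lower bound. Section 4 contains the two distributed lower bounds, and Section 5 the matching algorithms.

## 2 Preliminaries

### 2.1 Problem definition

An instance is a bipartite graph on clients $C$ and servers $S$, with $n$ nodes and maximum degree at most $\Delta\ge 2$. Demands $d(c)$, profits $p(c)$ and capacities $cap(s)$ are integers in $[1,W]$. We assume that $1\le\kappa(c)\le\min\{k,\deg(c)\}$ and that $d(c)\le cap(s)$ on every edge. Isolated servers are discarded.

A *solution* serves some of the clients, assigning each served client $c$ to exactly $\kappa(c)$ adjacent servers. It is *feasible* if the demands assigned to each server sum to at most its capacity. For a profile $f$, let
$$\mathrm{OPT}_f\triangleq\max_A\sum_{c\in A}\frac{p(c)}{f(\kappa(c))},$$
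where $A$ ranges over the sets of clients served by feasible solutions. An algorithm is an *$f$-approximation* if its output is always feasible and has expected profit at least $\mathrm{OPT}_f$.

### 2.2 Definitions and notation

Logarithms are binary, and $[t]\triangleq\{1,\dots,t\}$. A *star* $\sigma$ consists of a client $c$, its *center*, and $\kappa(c)$ adjacent servers. Put $a_{c\sigma}=1$, and $a_{s\sigma}=d(c)/cap(s)$ for each server $s\in\sigma$.

Given values $z_\sigma\ge0$, the *load* of a node $v$ is $\ell_v\triangleq\sum_{\sigma\ni v}a_{v\sigma}z_\sigma$. We call $z$ a *fractional solution* if all loads are at most 1. We write $z(c)$ for the total value of the stars centered at $c$. For client weights $w$, let $\mathrm{LP}(w)$ be the maximum of $\sum_c w(c)z(c)$ over fractional solutions.

### 2.3 Execution model

The instance graph is the communication network. Nodes have unique identifiers and know $n,k,\Delta,W$ and $f$. They work in synchronous rounds with unrestricted local computation, and each node outputs the assignments it takes part in.

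Messages are unbounded in the LOCAL model. In the CONGEST model they have $O(\log n)$ bits, and there we assume $W\le n^{O(1)}$. With *shared randomness*, all nodes read a common random string. With *private randomness*, their strings are independent.

In the lower bounds $k$ and $f$ are fixed, and the constant in $\Omega(\log n)$ may depend on them.

## 3 Centralized lower bound

We begin with an example that shows where the sum $K(f)$ comes from. It compares with the fractional optimum. The rest of the section produces the same effect relative to integral solutions.

**Observation 1** *For every $J$ there is an instance with unit profits and $k\le 3\cdot2^J$ in which no two clients can be served together, while some fractional solution has $\sum_c z(c)/\kappa(c)\ge J/6$.*

*Proof* For $j\in[J]$ take a projective plane of order $q=2^j$. Its points are servers of capacity $d_j$, and its lines are clients of demand $d_j$. A line is adjacent to its own points and to the points of one fixed line in each earlier plane, and it requires all of them. Thus $\kappa\le\sum_{i\le j}(2^i+1)\le3q$. Any two clients share a server that one of them fills.

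Let $d_j$ be at least twice the total demand of all later planes. Then giving each line of plane $j$ the value $1/(2q+2)$ is a fractional solution. Plane $j$ receives a total of $(q^2+q+1)/(2q+2)\ge q/2$, so it contributes at least $1/6$ to the sum. □

### 3.1 Layered systems

Let $h\ge10$ be the absolute constant of Fact 4 below, and let $\Sigma=\{0,1\}^h$. Let $t_m$ be the largest power of two not exceeding $\log(2m)$. Then $t_m/t_{m-1}\in\{1,2\}$, and
$$2^{t_m}\le 2m<2^{2t_m},\qquad \sum_{\ell<m}\frac{t_m}{t_\ell}\le 6m. \tag{1}$$
For the last inequality, note that a term with $\ell\ge\sqrt m$ is at most 4. There are fewer than $\sqrt m$ other terms, and each is at most $\log(2m)\le2\sqrt m$.

A *layered system* consists of finite sets $X_1,\dots,X_L$ of *slots*, with the following structure.

- A slot $x\in X_m$ has two *ports* $(x,0)$ and $(x,1)$. Port $(x,b)$ has $t_m$ *cells* $(x,b,j)$, $j\in[t_m]$.
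- For $m\ge2$, port $(x,b)$ has a list of $t_m/t_{m-1}$ *parents*, which are ports $(x',b)$ with $x'\in X_{m-1}$. Its $i$th block of $t_{m-1}$ consecutive cells is matched, in order, to the cells of the $i$th parent. So each of its cells has one parent cell.
- The system is *balanced*: for all $m\ge 2$, $b$ and $i$, if $x$ is uniform in $X_m$, then the slot of the $i$th parent of $(x,b)$ is uniform in $X_{m-1}$.
- A slot $x\in X_m$ has relations $R_{x,j}\subseteq\Sigma\times\Sigma$, $j\in[t_m]$.

Balance implies that $|X_{m-1}|$ divides $|X_m|$, and that the parent of a uniformly random cell of layer $m$ is a uniformly random cell of layer $m-1$.

A *labeling* of a slot $x$ gives its cells symbols from $\Sigma$ such that, for every $j$, the pair of symbols on $(x,0,j)$ and $(x,1,j)$ lies in $R_{x,j}$.

The system is *satisfiable* if all slots can be labeled so that each cell has the symbol of its parent. It is *sound* if the following holds for every $m\ge2$ and every assignment $\varphi$ of symbols to the cells of layer $m-1$. When each cell of layer $m$ copies the symbol of its parent, at most a $2^{-3t_m}$ fraction of the slots of $X_m$ satisfy at least half of their relations.

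We now turn a system into an instance of $k$-SA. For $i\in[h]$, the $i$th *word* of a sequence of symbols is the string of their $i$th bits.

Layer $m$ has a server $s_x$ for each slot $x\in X_m$. It also has a server $s(\pi,i,\omega)$ for each of its ports $\pi$, each $i\in[h]$ and each $\omega\in\{0,1\}^{t_m}$. There is one client for each slot $x\in X_m$ and each labeling of $x$. This client is adjacent to the following servers, and it requires all of them.

1. The server $s_x$.
2. For each port $\pi$ of $x$ and each $i$, all servers $s(\pi,i,\omega)$ *except* the one where $\omega$ is the $i$th word of the labeling on $\pi$.
3. For each port $\pi$ of $x$ and each $\ell<m$, following parents matches $t_m/t_\ell$ blocks of $\pi$ to ports of layer $\ell$. For each such block, matched to $\pi'$, and each $i$, the single server $s(\pi',i,\omega)$ where $\omega$ is the $i$th word of the labeling on the block.

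By (1), a client of layer $m$ has requirement at most $1+2h(2m-1)+12hm\le16hm$.

Let $M$ be an upper bound on the server degrees. All demands and capacities in layer $m$ equal $M^{L-m}$. Hence a server is filled by one client of its own layer, yet it can hold all its neighbors from later layers at once.

Profits in layer $m$ are $|X_L|/|X_m|$. We measure profit in units of $|X_L|$, so that serving one client in every slot of a layer is worth 1.

**Lemma 2** *Let $K(f)\ge112h$ and $L=\lfloor k/(16h)\rfloor$. The instance of a satisfiable system with $L$ layers is a $k$-SA instance with $\mathrm{OPT}_f\ge6$.*

*Proof* All requirements are at most $16hL\le k$. Serve in each slot the client given by the satisfying labeling. Consider a server $s(\pi,i,\omega)$. If $\omega$ is the $i$th word on $\pi$, only clients of later layers use it. Otherwise only the client of its own slot uses it. So the solution is feasible, and $\mathrm{OPT}_f\ge\sum_{m\le L}1/f(16hm)$.

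Since $f$ is nondecreasing and at least 1,
$$112h\le K(f)\le 16h+16h\sum_{m\le L}\frac1{f(16hm)},$$
and the claim follows. □

The next lemma is the core of the construction. A served client fixes the symbols of all descendants of its cells, and along any line of descent this can happen for the first time only once. A client that fixes few new symbols has to live with inherited ones, which rarely satisfy its relations.

**Lemma 3** *In the instance of a sound system, every feasible solution has profit at most 5.*

*Proof* Because of $s_x$, each slot has at most one served client. Call a slot *active* if it has one, and give its cells the symbols of that client.

Suppose that a cell and one of its ancestors both lie in active slots. We claim that they have the same symbol. Otherwise the symbols differ in some bit $i$. Let $\pi'$ be the port of the ancestor, and let $\omega$ be the $i$th word of the later client on the corresponding block. The later client uses $s(\pi',i,\omega)$ by rule 3. The earlier client uses it by rule 2 and fills it, a contradiction.

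Call a cell *bound* if a proper ancestor of it lies in an active slot. Let $B_m$ be the fraction of cells of layer $m$ that are bound. Let $F_m$ be the fraction that are not bound and lie in an active slot. A cell of layer $m+1$ is bound exactly when its parent is of one of these two kinds. By balance, $B_{m+1}=B_m+F_m$. Since $B_1=0$ and $B_L+F_L\le1$, we get
$$\sum_{m=1}^L F_m\le1 .$$

Call an active slot $x\in X_m$ *forced* if, for at least half of the indices $j$, both $(x,0,j)$ and $(x,1,j)$ are bound. In an active slot that is not forced, more than a quarter of the cells are unbound. Such slots therefore form at most a $4F_m$ fraction of $X_m$.

Layer 1 has no forced slots. For $m\ge2$, define $\varphi$ on layer $m-1$ as follows. A cell gets the common symbol of those cells, among itself and its ancestors, that lie in active slots. If there are none, it gets an arbitrary symbol. Every bound cell of an active slot in layer $m$ then carries the $\varphi$-symbol of its parent. So a forced slot satisfies at least half of its relations under $\varphi$. By soundness and (1), the forced slots form a fraction at most $2^{-3t_m}<(2m)^{-3/2}$ of $X_m$.

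The profit is the sum over $m$ of the fraction of active slots in $X_m$. It is at most
$$4\sum_mF_m+\sum_{m\ge2}(2m)^{-3/2}\le5 .$$
□

### 3.2 NP-hardness

A *game* is a biregular bipartite graph $(U_0,U_1,E)$ with a relation $R_e\subseteq\Sigma\times\Sigma$ on each edge. In its *$t$-fold repetition*, a uniform tuple of $E^t$ is drawn. Player $b$ sees the $t$ endpoints in $U_b$ and answers with $t$ symbols. The players win if all $t$ relations hold.

**Fact 4** ([2, 8, 23]) *There is a constant $h\ge10$ such that, for games over $\Sigma=\{0,1\}^h$, it is NP-hard to distinguish between the following cases.*

- *Yes: some assignment of symbols to the vertices satisfies all edges.*
- *No: for every $t\ge1$, every strategy wins the $t$-fold repetition with probability at most $2^{-8t}$.*

Indeed, consider the regular clause-variable game of [8]. By the PCP theorem [2] and Raz's theorem [23], its $t$-fold repetition has value at most $2^{-\gamma t}$ in the No case, for a constant $\gamma>0$. Take its $\lceil8/\gamma\rceil$-fold repetition as the game, and pad the alphabets with symbols that occur in no relation.

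**Lemma 5** *For fixed $L$, a game can be transformed in polynomial time into a system with $L$ layers that is satisfiable in the Yes case and sound in the No case.*

*Proof* Each slot $x\in X_m$ will carry a tuple $(e_1,\dots,e_{t_m})\in E^{t_m}$. We set $R_{x,j}=R_{e_j}$, and we say that the cell $(x,b,j)$ *represents* the endpoint of $e_j$ in $U_b$.

Let $X_1=E$. For $m\ge2$, create one slot for every tuple in $E^{t_m}$ and every choice of parents for the two ports under which each cell represents the same vertex as its parent. Then $|X_m|\le|E|^{t_m}|X_{m-1}|^4$, which is polynomial for fixed $L$.

We show by induction that all tuples of $E^{t_m}$ are carried by equally many slots. If this holds in layer $m-1$, then by biregularity all tuples of $U_b^{t_{m-1}}$ are represented by equally many ports $(x',b)$. So every tuple of $E^{t_m}$ has the same number of choices of parents, as claimed.

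A uniform slot of $X_m$ can therefore be drawn in two steps. First draw a uniform tuple of edges. Then draw each parent independently and uniformly among the ports that represent the required vertices. These vertices form a uniform tuple, so each parent is uniform and the system is balanced.

In the Yes case, give each cell the symbol of the vertex it represents.

In the No case, fix $m$, $\varphi$, and a set $J\subseteq[t_m]$ with $|J|\ge t_m/2$. Player $b$ can draw the parents of port $b$ knowing only the endpoints in $U_b$. So the copied symbols form a randomized strategy for the two players. Fixing their random choices and the edges outside $J$ leaves a strategy for the $|J|$-fold repetition. Hence all relations indexed by $J$ hold with probability at most $2^{-8|J|}\le2^{-4t_m}$. A union bound over the at most $2^{t_m}$ sets $J$ proves soundness. □

**Theorem 6** *If $K(f)\ge112h$, then $k$-SA has no randomized polynomial-time $f$-approximation unless NP = RP, and no deterministic one unless P = NP. This holds even if $W\le n^{O(1)}$.*

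*Proof* Apply Lemma 5 with $L=\lfloor k/(16h)\rfloor$ and build the instance. Its size and its numbers are polynomial. In the No case the algorithm never earns more than 5, by Lemma 3. In the Yes case it earns at least 6 in expectation, by Lemma 2. It never earns more than $L$, so it earns more than 5 with probability at least $1/L$. □

## 4 Distributed lower bounds

This section contains two unconditional bounds in the LOCAL model. The first applies to the profiles of Theorem 6 and allows shared randomness. The second applies to private randomness, and includes profiles for which $K(f)$ is arbitrarily small.

### 4.1 Shared randomness

The *slot graph* of a layered system is the multigraph on the slots that has one edge for each port and each entry of its parent list. Given *shifts* $g_{x,j}\in\Sigma$, the *shift system* has the relations
$$R_{x,j}=\{(\alpha,\beta):\alpha\oplus\beta=g_{x,j}\}.$$
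It is satisfiable if all shifts are zero.

**Lemma 7** *For every $L$ there are a constant $D$ and arbitrarily large sound shift systems with $L$ layers in which $|X_m|=D|X_{m-1}|$ for all $m\ge2$ and the slot graph has girth $\Omega(\log|X_L|)$.*

*Proof* Start with any balanced choice of parents on layers of sizes $1,D,\dots,D^{L-1}$. We take a cover of large girth by the method of Margulis [19].

Assign to the edges $e$ of the slot graph distinct free generators $\gamma_e$ of a free subgroup of $SL_2(\mathbb Z)$. For a prime $q$, replace each slot $x$ by the slots $(x,\gamma)$, $\gamma\in SL_2(\mathbb Z_q)$. If $e$ leads from $x$ to the parent slot $x'$, let the corresponding edge lead from $(x,\gamma)$ to $(x',\gamma\gamma_e)$. This preserves balance.

A cycle of length $l$ in the cover yields a nonempty reduced word of length $l$ that equals the identity modulo $q$. Over $\mathbb Z$ this word is not the identity, and its entries are $2^{O(l)}$ in absolute value. Hence $l=\Omega(\log q)$, while $|X_L|=O(q^3)$.

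Now choose the shifts independently and uniformly. Fix $m\ge2$ and $\varphi$, and write $t=t_m$. The slots of $X_m$ satisfy at least half of their relations independently, each with probability at most $2^t2^{-ht/2}\le2^{-4t}$. By Hoeffding's inequality, more than a $2^{-3t}$ fraction do so with probability at most $\exp(-2^{1-8t}|X_m|)$. There are at most $2^{2ht|X_m|/D}$ choices of $\varphi$. If $D$ is large enough in terms of $L$, a union bound over $m$ and $\varphi$ shows that some choice of shifts is sound. □

**Theorem 8** *If $K(f)\ge112h$, then every $f$-approximation for $k$-SA needs $\Omega(\log n)$ rounds in the LOCAL model, even with shared randomness. This holds for values of $\Delta$ and $W$ that depend only on $k$.*

*Proof* Let $L=\lfloor k/(16h)\rfloor$. Let $I_g$ be the instance of a system from Lemma 7. Let $I_0$ be the instance with the same slots and parents and with zero shifts. Their degrees are bounded in terms of $k$, so we may use the same constant $M$ in both. Both have the same number $n=\Theta(|X_L|)$ of nodes, and all their numbers are bounded in terms of $k$.

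Suppose that an $f$-approximation takes $T$ rounds and that the girth exceeds $2(T+2)L+1$. Fix a slot $x$. The slots within distance $(T+2)L$ of $x$ induce a tree. We choose an offset $\theta\in\Sigma$ for every cell of these slots such that

- a cell and its parent have equal offsets if both are in the tree, and
- $\theta(x',0,j)\oplus\theta(x',1,j)=g_{x',j}$ for every slot $x'$ of the tree and every $j$.

To do so, traverse the tree from $x$. Each new slot is joined to the earlier ones by a single edge, which prescribes offsets on one of its ports only. Complete that port arbitrarily. The second condition then determines the other port.

Add the offsets to the labelings of the clients, and add the words of the offsets to the indices $\omega$ of the servers. This maps the clients of each slot of the tree in $I_0$ bijectively to those in $I_g$, and it respects rules 1–3. A network edge joins nodes whose slots are at distance less than $L$. Hence every client of $x$ has the same radius-$T$ view in $I_0$ as its image has in $I_g$, including all input numbers.

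Assign the identifiers, and the order of the links at each node, uniformly at random. Corresponding clients are then served with equal probability. As $x$ was arbitrary, the expected profits on $I_0$ and $I_g$ are equal. But the first is at least 6 by Lemma 2, and the second is at most 5 by Lemma 3. So the girth is at most $2(T+2)L+1$, and $T=\Omega(\log n)$. □

### 4.2 Private randomness

The next instances are easy for a centralized algorithm. They have two kinds of clients, and either kind can be served in full, but any substantial mixture is poor. As the profits change, a fast algorithm with private randomness cannot switch from one kind to the other without passing through a mixture.

**Lemma 9** *For all $k$ and $\varepsilon>0$ there is a $D$ with the following property. For every multiple $N$ of $k$, there is a family of $DN/k$ subsets of $[N]$ of size $k$, covering each point exactly $D$ times, such that every $A\subseteq[N]$ is disjoint from at most an $e^{-k|A|/N}+\varepsilon$ fraction of the family.*

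*Proof* Take $D$ independent random permutations of $[N]$ and cut each into blocks of size $k$. A block avoids a fixed $A$ with probability at most $(1-|A|/N)^k\le e^{-k|A|/N}$. A transposition affects at most two blocks. Expose the $DN$ entries one by one. By Azuma's inequality, the number of blocks avoiding $A$ exceeds its mean by $\varepsilon DN/k$ with probability at most $\exp(-\varepsilon^2DN/(8k^2))$. For large $D$ this is less than $2^{-N}$, and a union bound over $A$ applies. □

**Theorem 10** *If $f(1)\ln(2f(k))<k/4$, then every $f$-approximation for $k$-SA with private randomness needs $\Omega(\log n)$ rounds in the LOCAL model. This holds when all requirements are 1 or $k$, for values of $\Delta$ and $W$ that depend only on $k$ and $f$.*

*Proof* Let $a=1/(4f(1))$ and $\beta=1/(2f(k))$. The hypothesis says that $e^{-ka}<\beta$. Choose $\varepsilon\in(0,a/2)$ with
$$e^{-k(a-2\varepsilon)}+2\varepsilon<\beta .$$

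Take $N$ servers of capacity $D$, with $D$ as in Lemma 9. Each server has its own *heavy* client, of demand $D$ and requirement 1. Each set of the family is a *light* client, of demand 1 and requirement $k$, adjacent to the servers in that set. Light clients have a common profit $P_0$.

We consider a sequence of instances on this network, with fixed identifiers. Initially all heavy profits are 1. Each step raises one of them by 1, in round-robin order, until all equal $P_1$. In every instance the heavy profits are within a factor of 2 of each other.

In a given instance, let $w_H$ and $w_L$ be the total heavy and light profits. Let $\mu$ and $\nu$ be the expected fractions of heavy and light clients that the algorithm serves. Either kind can be served in full, so
$$2\mu w_H+\nu w_L\ \ge\ \mathrm{OPT}_f\ \ge\ \max\Big\{\frac{w_H}{f(1)},\frac{w_L}{f(k)}\Big\}. \tag{2}$$
Choose the constant $P_0$ so that $w_L\ge2N/\beta$. Then choose the constant $P_1$ so that $w_H>2f(1)w_L$ in the last instance. By (2), the first instance has $\nu\ge\beta$ and the last has $\mu>a$.

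Suppose that the algorithm takes $T$ rounds, where $\Delta^{2T+1}\le\varepsilon^3N$. We claim that in every instance
$$\mu\le a\ \Rightarrow\ \nu\ge\beta,\qquad\qquad \mu\ge a-\varepsilon\ \Rightarrow\ \nu<\beta. \tag{3}$$

If $\mu\le a$, then $2\mu w_H\le w_H/(2f(1))$. This is at most half of the right side of (2), so $\nu w_L\ge w_L/(2f(k))$.

For the second implication, note that the output of a heavy client is independent of the outputs of all but $\Delta^{2T+1}$ heavy clients, because the randomness is private. So the served fraction of heavy clients has variance at most $\Delta^{2T+1}/N\le\varepsilon^3$. If $\mu\ge a-\varepsilon$, then by Chebyshev's inequality this fraction is at least $a-2\varepsilon$ with probability at least $1-\varepsilon$. A served light client avoids all servers of served heavy clients. Lemma 9 now gives $\nu\le e^{-k(a-2\varepsilon)}+2\varepsilon<\beta$.

By (3), the first instance has $\mu<a-\varepsilon$, and no instance has $\mu\in[a-\varepsilon,a]$. However, consecutive instances differ at a single node, so their values of $\mu$ differ by at most $\Delta^{T+1}/N<\varepsilon$. Then $\mu$ cannot get above $a$, a contradiction. Hence $\Delta^{2T+1}>\varepsilon^3N$, and $T=\Omega(\log n)$ since $n=\Theta(N)$. □

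## 5 Matching upper bounds

We first compute a fractional solution and show how to round it. The algorithm of Theorem 13 applies these two steps to one randomly chosen range of requirements.

### 5.1 Computing a fractional solution

Let the client weights $w(c)$ lie in $[1,W']$, where $W'\ge W$. Define
$$y_0=\frac1{\Delta(\Delta+1)},\qquad H=\Big\lceil\log\frac{WW'}{y_0}\Big\rceil+1,\qquad u=\frac1{8\Delta H}.$$
Algorithm **Fractional** (Algorithm 1) has $H$ phases. In phase $t$, the *price* of a node $v$ is $y_v=y_0\,2^{\ell_v-t}$. A star $\sigma$ centered at $c$ is *cheap* if $\sum_{v\in\sigma}a_{v\sigma}y_v<w(c)$. We write $z_{cv}$ for the total value of the stars that are centered at $c$ and contain $v$.

**Alg. 1 Fractional**

1. Set $z\leftarrow0$.
2. For $t=1,\dots,H$, repeat the following *step* $\Theta(kH^2)$ times, at all clients $c$ in parallel.
   - Obtain the loads of the adjacent servers, and determine which stars of $c$ are cheap.
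   - Give each $v\in N(c)\cup\{c\}$ a budget of $(z_{cv}+1/\Delta)/(4H)$, rounded down to a multiple of $u$.
   - While one of these stars has budget left at all its nodes, add $u$ to its value and deduct $u$ from those budgets.
3. Return $z/(2H)$.

**Lemma 11** *Algorithm **Fractional** returns a fractional solution of weight at least $\mathrm{LP}(w)/4$. It takes $O(k\log^3(\Delta W'))$ rounds and uses messages of $O(\log(\Delta WH))$ bits.*

*Proof* We show by induction that all loads stay at most $2H$. If $\ell_v\le2H$, a step raises it by at most $(\ell_v+1)/(4H)\le1$. It rises only if $v$ lies in a cheap star. In that case $y_v<WW'$, since $a_{v\sigma}\ge1/W$, and so $\ell_v<2H-1$ before the step. The output is therefore a fractional solution.

Prices do not fall during a phase. In each step in which a star centered at $c$ is cheap, one of its at most $k+1$ nodes $v$ exhausts its budget. The budget was at least $2u$ before rounding, so $z_{cv}+1/\Delta$ grows by a factor of at least $1+1/(8H)$. This quantity stays in $[1/\Delta,2H+1]$, so it can grow in this way only $O(H^2)$ times. Hence no star is cheap at the end of a phase. By LP duality, the sum $Y_t$ of all prices at the end of phase $t$ is at least $\mathrm{LP}(w)$.

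Since $2^\delta-1\le\delta$ for $\delta\in[0,1]$, a step that adds $\delta_\sigma$ to each $z_\sigma$ raises the sum of the prices by at most $\sum_\sigma\delta_\sigma\sum_{v\in\sigma}a_{v\sigma}y_v$. Only cheap stars grow, so this is at most the weight gained in the step. Phase $t$ thus gains at least $Y_t-Y_{t-1}/2$, where $Y_0=ny_0$.

We have $Y_0\le|C|/\Delta\le\mathrm{LP}(w)$, because putting $1/\Delta$ on one star of each client is a fractional solution. Summing over the phases, the total weight is at least $H\cdot\mathrm{LP}(w)/2$. Dividing by $2H$ gives the claimed bound.

A step takes two rounds. It suffices to exchange demands, capacities, and the integers $z_{cs}/u$ and $\sum_cd(c)z_{cs}/u$. □

### 5.2 Rounding

**Lemma 12** *Let $z$ be a fractional solution and let $\lambda\ge4$. In $O(1)$ rounds with private randomness, one can compute a feasible solution that serves each client $c$ with probability at least $\frac{z(c)}\lambda\big(1-\frac2\lambda\big)^{\kappa(c)+1}$.*

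*Proof* Mark each star $\sigma$ independently with probability $z_\sigma/\lambda$. A client with exactly one marked star *proposes* to the servers of that star. A server accepts $c$ if all its proposers of demand at least $d(c)$, including $c$, fit together. A client is served if all servers of its star accept. Considering the accepted client of least demand at each server shows that the solution is feasible.

Suppose that a star $\sigma$ centered at $c$ is marked. With probability at least $1-1/\lambda$, no other star of $c$ is marked. For a server $s\in\sigma$, let $D_s$ be the total demand of the marked stars that contain $s$ and have another center, of demand at least $d(c)$. If $D_s>cap(s)-d(c)$, then $D_s>0$, so $D_s\ge d(c)$, and therefore $D_s>cap(s)/2$. Since $\mathbb E[D_s]\le cap(s)/\lambda$, this has probability at most $2/\lambda$.

We have found $\kappa(c)+1$ good events that together ensure that $c$ is served by $\sigma$. Each has probability at least $1-2/\lambda$ and is decreasing in the marks. Decreasing events on independent bits are positively correlated, by Harris's inequality [14]. So all of them hold with probability at least $(1-2/\lambda)^{\kappa(c)+1}$. Now sum over the stars of $c$. □

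**Theorem 13** *If $K(f)\le1/512$, then $k$-SA has an $f$-approximation that runs in randomized polynomial time. In the CONGEST model it has one that takes $O(k\log^3(\Delta W))$ rounds with shared randomness, and $O(k\log^3(\Delta W)+\log n)$ rounds with private randomness.*

*Proof* For $0\le j\le\log k$, let *class* $j$ consist of the clients with $2^j\le\kappa(c)<2^{j+1}$. Suppose that all clients of an instance are in class $j$. Apply Lemma 11 with $w=p$, and then Lemma 12 with $\lambda=2^{j+3}$. We have $(1-2/\lambda)^{\kappa(c)+1}\ge1/4$, so the expected profit is at least the optimum divided by $128\cdot2^j$.

Let $Z=\sum_j2^j/f(2^j)$ and $q_j=2^j/(Zf(2^j))$. Since $f$ is nondecreasing, $Z\le2K(f)\le1/256$. Suppose that we can select a random set of clients such that

- (a) each client of class $j$ is selected with probability at least $q_j/2$, and
- (b) selected clients with a common server are in the same class.

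By (b), the selected clients form disjoint single-class instances, which we solve in parallel as above. Let $A$ attain $\mathrm{OPT}_f$, and let $A_j$ be its part in class $j$. The selected clients of $A_j$ can be served together, so by (a) the expected profit is at least
$$\sum_j\frac{q_j}2\cdot\frac{p(A_j)}{128\cdot2^j}=\frac1{256Z}\sum_j\frac{p(A_j)}{f(2^j)}\ge\mathrm{OPT}_f .$$

With shared randomness, draw one class from the distribution $(q_j)$ and select all its clients. The centralized algorithm does the same. It solves the linear program exactly, which is possible because the dual constraints of a client are separated by sorting its servers by price.

With private randomness we use random shifts [20]. Every node $v$ draws a class from $(q_j)$ and, independently, an integer $\delta_v\ge0$ with $\Pr[\delta_v\ge i]=0.9^i$. The *leader* of a node $v'$ is the node $v$ that maximizes $\delta_v-\mathrm{dist}(v,v')$, with ties broken by identifier. A client is selected if its leader drew the client's class and all clients at distance 2 have the same leader. This ensures (b).

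To check (a), fix a client $c$, a node $v$ in its component, and the shifts of all nodes other than $v$. Then $v$ is the leader of $c$ exactly when $\delta_v\ge\theta$, for some integer $\theta\ge0$. If $\delta_v\ge\theta+4$, then $v$ is the leader of every node within distance 2 of $c$. The latter event has $0.9^4$ times the probability of the former. Summing over $v$, all these nodes have a common leader with probability at least $0.9^4>0.65$.

Cap the shifts at $R=\lceil\log_{1/0.9}(10n)\rceil$. This alters the outcome with probability at most $0.1$, so (a) holds. The leaders and their classes are then found in $R$ rounds, in which each node forwards the best offer it has seen. □

The same two lemmas show that Theorem 10 is tight up to a constant factor in the exponent.

**Corollary 14** *For every $\lambda\ge4$, the profile $f(\kappa)=8\lambda e^{4\kappa/\lambda}$ is achievable with private randomness in a number of rounds that depends only on $k$, $\Delta$ and $W$.*

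*Proof* Apply Lemma 11 with $w(c)=p(c)e^{4(k-\kappa(c))/\lambda}$, and then Lemma 12. Use the inequality $(1-2/\lambda)^{\kappa+1}\ge\frac12e^{-4\kappa/\lambda}$. □

### 5.3 Restricted instances

In Lemma 12, conflicts are resolved in favor of large demands. If the capacities leave some slack, they can be resolved in favor of large requirements instead, and the classes need not be separated. As in [13], a parameter $\alpha$ covers both restricted settings.

**Theorem 15** *For $r$-restricted $k$-SA with $r<1$, the profile $16(\kappa+1)/(1-r)$ is achievable. For every $r\le1$, the profile $16(\kappa+1)$ is achievable if the algorithm may exceed capacities by a factor of $1+r$. Both algorithms take $O(k\log^3(\Delta W))$ CONGEST rounds with private randomness.*

*Proof* Let $\alpha=1-r$ in the first case and $\alpha=1$ in the second. We may assume $k\le\Delta$. Apply Lemma 11 with $w(c)=p(c)(k+1)/(\kappa(c)+1)$.

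Mark each star $\sigma$ centered at $c$ independently with probability $\alpha z_\sigma/(2\kappa(c)+2)$, and let the clients propose as before. A server $s$ orders its proposers by nonincreasing requirement. It accepts $c$ if the proposers before $c$ have total demand less than $\alpha\cdot cap(s)$. It thus accepts less than $(\alpha+r)\,cap(s)$ in total.

Suppose that $\sigma$ is marked. By Markov's inequality, each server of $\sigma$ rejects $c$ with probability at most $1/(2\kappa(c)+2)$. The same bound holds for the probability that $c$ has a second marked star. So $c$ is served with probability at least $\alpha z(c)/(4\kappa(c)+4)$. Together with Lemma 11, this gives the profile $16(\kappa+1)/\alpha$. □
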